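# Robust Capacity Expansion with Single-Source Commodities: A Proof by Truncating Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ordóñez and Zhao that the worst case cost of a capacity expansion is the value of an explicit convex program. We assume that each commodity has one source, that the demand set contains a componentwise largest demand, and that travel times vary independently of demand in a compact convex set of non-negative vectors. The proof applies linear programming duality once and truncates the node potentials at the potential of the source. It needs no path decomposition. This one step gives both the multiple-sink theorem and the multicommodity theorem of Ordóñez and Zhao, and it allows the demand at every sink to be uncertain. We also derive their linear and conic reformulations, the latter under a constraint qualification that cannot be omitted.

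## 1 Introduction

Capacity is added to a network before its traffic is known, while routes can be chosen afterwards. A planner who wants protection against the worst outcome therefore faces a two-stage robust problem in the sense of Ben-Tal et al. (2004). Such problems are hard in general, even for network flows (Atamtürk and Zhang 2007, Chekuri et al. 2007). Ordóñez and Zhao (2004, 2007) found a tractable class. Their main theorem expresses the worst case cost as a convex program in two settings: one source and several sinks, with one sink's demand in an interval (their Theorem 3), and several source-sink pairs, each with its demand in an interval (their Theorem 4). All statement numbers and descriptions of their proofs refer to the 2004 version.

Two arguments are available for showing that the worst demand is the largest one. Ordóñez and Zhao decompose an optimal flow into paths and cycles (Ahuja et al. 1993) and withdraw flow from selected paths, once for each setting, before passing to the dual. The other argument multiplies the flow of each commodity by a factor in $[0,1]$. This is the idea of static routing (Ben-Ameur and Kerivin 2005, Poss and Raack 2013); see also Mudchanatongsuk et al. (2008) for a related design model and Oriolo (2008) for domination between demands. Scaling handles commodities with one sink, but it cannot lower the demand at one sink while keeping the others fixed. Splitting the flow by sink would repair this, but that is again the flow decomposition theorem.

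In this paper we work in the dual, which the statement of the theorem requires anyway, and construct no flows. We replace each potential by its minimum with the potential of the source. Two scalar inequalities then prove the theorem in both settings, together with a common extension that Ordóñez and Zhao announce without proof. For commodities with one sink, our argument and scaling are about equally short. The gain over scaling is that the same few lines prove the whole theorem.

The ingredients are classical. Replacing dual potentials by better ones, namely shortest path distances, underlies the metric inequalities of Iri (1971) and Onaga and Kakusho (1971). That feasible potentials are closed under pointwise minimum is a basic fact of discrete convex analysis (Murota 2003). The link between signs of dual prices and the "more for less" paradox goes back to Charnes and Klingman (1971) and Szwarc (1971). Our contribution is to use these ideas to shorten and unify the proof.

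The rest of this section records the duality results we use. Section 2 sets up the problem, Section 3 proves the theorem and its corollaries, and Section 4 concludes.

### 1.1 Duality results

We set $\min\emptyset=+\infty$ and use two standard facts.

* **Linear duality** (Schrijver 1986). If a linear maximization problem is feasible, its value equals that of its dual, with $+\infty$ allowed. When the value is finite, both optima are attained.
* **Conic duality** (Ben-Tal and Nemirovski 2001). Consider maximizing a linear function subject to an affine image of the variables lying in a regular cone, that is, a closed, convex, pointed cone with non-empty interior. If some feasible point is mapped into the interior of the cone, then the value equals that of the dual, with $+\infty$ allowed. When the value is finite, the dual optimum is attained.

The main theorem uses only the first.

## 2 The Expansion Problem under Uncertainty

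Take a directed network with $n$ nodes and $m$ arcs. Its incidence matrix $N\in\mathbb R^{n\times m}$ has column $e_i-e_j$ for the arc $(i,j)$, where $e_i$ is the $i$-th unit vector. The existing capacities are $u\ge0$, and an expansion is chosen from $Y=\{y\ge 0\mid d^ty\le I\}$, where $d$ lists the unit expansion costs and $I$ is the budget.

Commodity $k=1,\dots,K$ has a supply vector $b^k\in\mathbb R^n$, whose entries sum to zero and are negative at sinks. It also has travel times $c^k\in\mathbb R^m$ and a flow $x^k\in\mathbb R^m$. A symbol without the index $k$ denotes the stacked vector, so $c^tx=\sum_k(c^k)^tx^k$ and $b^t\lambda=\sum_k(b^k)^t\lambda^k$. The feasible flows and the least routing cost are

$$
X(y,b)=\Big\{x\ge0 \;\Big|\; Nx^k=b^k\ \text{for all }k,\ \ \sum_k x^k\le u+y\Big\},
\qquad F(y,b,c)=\min_{x\in X(y,b)}c^tx .
$$

Given uncertainty sets $\mathcal U_b$ and $\mathcal U_c$, the robust capacity expansion problem (RCEP) asks for $y\in Y$ and the least $\gamma$ such that every $(b,c)\in\mathcal U_b\times\mathcal U_c$ admits some $x\in X(y,b)$ with $c^tx\le\gamma$. Since $X(y,b)$ is compact, such an $x$ exists exactly when $F(y,b,c)\le\gamma$. Hence (RCEP) is the problem of minimizing over $Y$ the worst case cost

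$$
\phi(y)=\sup_{b\in\mathcal U_b,\ c\in\mathcal U_c}F(y,b,c).
$$

### 2.1 Assumptions on the uncertainty

**Assumption 1** *The set $\mathcal U_c$ is non-empty, compact and convex, and $c\ge0$ for all $c\in\mathcal U_c$.*

**Assumption 2** *There are nodes $s^1,\dots,s^K$ and a peak demand $\hat b\in\mathcal U_b$ such that*

$$
\hat b^k_i\le b^k_i\le 0\qquad\text{for all } b\in\mathcal U_b,\ \text{all } k,\ \text{and all } i\ne s^k .
$$

Assumption 2 says that commodity $k$ enters the network only at $s^k$, and that one scenario has the largest demand at every sink. The demand sets in both theorems of Ordóñez and Zhao have this form; see Corollary 1. They also assume that every demand can be routed within the existing capacities. We do not require this, and we allow $\phi(y)=+\infty$.

### 2.2 The obstacle in the dual

Let

$$
D=\big\{(\lambda,\pi,c)\;\big|\; c\in\mathcal U_c,\ \ \pi\ge0,\ \ \lambda^k_i-\lambda^k_j\le c^k_{ij}+\pi_{ij}\ \text{ for all } k \text{ and all arcs }(i,j)\big\}.
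$$

This set is convex, and its arc constraints read $N^t\lambda^k-\pi\le c^k$ in matrix form. For fixed $b$ and $c$, the dual of the routing problem maximizes $b^t\lambda-(u+y)^t\pi$ subject to $(\lambda,\pi,c)\in D$. Because $c\ge0$, the point $\lambda=0$, $\pi=0$ is feasible. Linear duality therefore gives

$$
\phi(y)=\sup_{b\in\mathcal U_b}\ \sup_{(\lambda,\pi,c)\in D}\ b^t\lambda-(u+y)^t\pi . \tag{1}
$$

This is also the formula from which Ordóñez and Zhao deduce that $\phi$ is convex, being a supremum of affine functions of $y$. The obstacle to evaluating it is the bilinear term $b^t\lambda$.

## 3 Reformulating (RCEP)

We first remove the bilinear term. We then write (RCEP) as a single minimization for two kinds of travel time sets.

### 3.1 The worst case cost

One can read $\lambda^k_{s^k}-\lambda^k_i$ as the price of delivering commodity $k$ to node $i$. The proof raises every negative price to zero, after which more demand can only cost more.

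**Theorem 1** *Under Assumptions 1 and 2, for every $y\ge0$ the worst case cost is the value of the convex program*

$$
\phi(y)=\sup_{(\lambda,\pi,c)\in D}\ \hat b^t\lambda-(u+y)^t\pi . \tag{2}
$$

*If $X(y,\hat b)\neq\emptyset$, the supremum is finite and attained.*

**Proof:** Taking $b=\hat b$ in (1) gives "$\ge$". For the reverse inequality, let $b\in\mathcal U_b$ and $(\lambda,\pi,c)\in D$, and put

$$
\mu^k_i=\min\{\lambda^k_i-\lambda^k_{s^k},\,0\}.
$$

The map $r\mapsto\min\{r,0\}$ is non-decreasing and 1-Lipschitz, and $c^k_{ij}+\pi_{ij}\ge0$. Hence on every arc $(i,j)$,

$$
\mu^k_i-\mu^k_j\ \le\ \max\{\lambda^k_i-\lambda^k_j,\,0\}\ \le\ c^k_{ij}+\pi_{ij},
$$

so $(\mu,\pi,c)\in D$. Moreover,

$$
b^t\lambda\ =\ \sum_k\sum_{i\ne s^k}b^k_i\,(\lambda^k_i-\lambda^k_{s^k})\ \le\ \sum_k\sum_{i\ne s^k}b^k_i\,\mu^k_i\ \le\ \sum_k\sum_{i\ne s^k}\hat b^k_i\,\mu^k_i\ =\ \hat b^t\mu .
$$

The four steps use, in order, $\sum_i b^k_i=0$; then $b^k_i\le0$; then $\hat b^k_i\le b^k_i$ and $\mu^k_i\le0$; and finally $\mu^k_{s^k}=0$. Thus every value in (1) is at most a value in (2), which proves the identity.

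If $X(y,\hat b)$ is non-empty, it is a polytope, so $F(y,\hat b,\cdot)$ is a minimum of finitely many linear functions. It has a maximizer $c$ in the compact set $\mathcal U_c$. This $c$, with an optimal dual solution for it, attains (2). ■

**Corollary 1** (Ordóñez and Zhao 2004, Theorems 3 and 4) *Let Assumption 1 hold.*

*(a) Let $K=1$ and $\mathcal U_b=\{\bar b+\delta(e_s-e_t)\mid 0\le\delta\le\bar\delta\}$, where $t\ne s$, $\bar\delta\ge0$, and $\bar b_i\le0$ for all $i\ne s$. Then*

$$
\phi(y)=\sup_{(\lambda,\pi,c)\in D}\ \bar b^t\lambda+\bar\delta(\lambda_s-\lambda_t)-(u+y)^t\pi .
$$

*(b) Let $\mathcal U_b=\{b\mid b^k=\delta^k(e_{s^k}-e_{t^k}),\ \delta^k_l\le\delta^k\le\delta^k_u \text{ for all }k\}$, where $0\le\delta^k_l\le\delta^k_u$. Then*

$$
\phi(y)=\sup_{(\lambda,\pi,c)\in D}\ \sum_k\delta^k_u\,(\lambda^k_{s^k}-\lambda^k_{t^k})-(u+y)^t\pi .
$$

*Both suprema are maxima if every demand in $\mathcal U_b$ can be routed within the capacities $u$.*

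**Proof:** Apply Theorem 1 with $\hat b=\bar b+\bar\delta(e_s-e_t)$ in (a), and with $\hat b^k=\delta^k_u(e_{s^k}-e_{t^k})$ in (b). ■

**Remark 1** Any of the commodities may instead have a single sink $s^k$ and several sources, with $0\le b^k_i\le\hat b^k_i$ for $i\ne s^k$. For those commodities use $\mu^k_i=\max\{\lambda^k_i-\lambda^k_{s^k},0\}$. The arc inequality is unchanged, and $b^k_i(\lambda^k_i-\lambda^k_{s^k})\le b^k_i\mu^k_i\le\hat b^k_i\mu^k_i$ still holds. With Theorem 1, this covers the extension announced in Section 3.3 of Ordóñez and Zhao (2004), where each commodity has one source or one sink, and one uncertain source-sink pair.

**Remark 2** Remark 1 of Ordóñez and Zhao (2004) describes the restriction to one uncertain pair as necessary. Their Example 2 shows that it cannot simply be deleted: demand there moves between two sinks with a fixed total, so there is no peak. The restriction can be weakened, however. Theorem 1 applies when the demand at every sink varies in its own bounded non-negative interval.

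### 3.2 Polyhedral and conic travel time sets

Dualizing (2) gives the reformulations of Ordóñez and Zhao. This is the route they indicate, and we supply the details that they omit. Two problems are called equivalent if they have the same optimal value and the same optimal expansions $y$.

**Corollary 2** *Under Assumptions 1 and 2, if $\mathcal U_c=\{c\ge0\mid Mc\le g\}$, then (RCEP) is equivalent to the linear program*

$$
\min_{y,x,w}\ \big\{\,g^tw\ \big|\ y\in Y,\ \ x\in X(y,\hat b),\ \ x\le M^tw,\ \ w\ge0\,\big\}.
$$

**Corollary 3** *Under Assumptions 1 and 2, let $\mathcal U_c=\{c^0+C\xi\mid A\xi+Bv-h\in Q\text{ for some }v\}$, where $Q$ is a regular cone with dual cone $Q^*$. Suppose that $Q$ is a non-negative orthant, or that $A\xi+Bv-h\in\operatorname{int}Q$ for some $(\xi,v)$. Then (RCEP) is equivalent to the conic program*

$$
\min_{y,x,z}\ \big\{\,(c^0)^tx-h^tz\ \big|\ y\in Y,\ \ x\in X(y,\hat b),\ \ C^tx+A^tz=0,\ \ B^tz=0,\ \ z\in Q^*\big\}. \tag{3}
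$$

**Proof of both corollaries:** Fix $y$ and substitute $c=c^0+C\xi$ in (2). Give the arc constraints multipliers $x\ge0$, and the cone constraint a multiplier $z\in Q^*$. The Lagrangian is

$$
(c^0)^tx-h^tz+\sum_k(\hat b^k-Nx^k)^t\lambda^k-\Big(u+y-\sum_kx^k\Big)^t\pi+(C^tx+A^tz)^t\xi+(B^tz)^tv .
$$

Its supremum over $\pi\ge0$ and free $\lambda,\xi,v$ is finite exactly when $x\in X(y,\hat b)$, $C^tx+A^tz=0$ and $B^tz=0$. It then equals $(c^0)^tx-h^tz$. So the dual of (2) is (3) with $y$ fixed.

If $Q$ is an orthant, (2) is a feasible linear program. Otherwise, the given interior point $(\xi,v)$, together with $\lambda=0$ and $\pi=(1,\dots,1)$, is strictly feasible, because $c\ge0$. In either case the dual has value $\phi(y)$ and attains it when it is finite. Minimizing over $y\in Y$ proves Corollary 3.

For Corollary 2, take $c=\xi$, omit $v$, and let the cone constraint be $(g-M\xi,\ \xi)\ge0$. With $z=(w,r)\ge0$, the objective of (3) is $g^tw$ and its equation is $x-M^tw+r=0$. Eliminating $r$ leaves $x\le M^tw$. ■

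For the two demand sets of Corollary 1, these statements give Corollaries 1–4 of Ordóñez and Zhao (2004). Their Corollary 3 is the case of block diagonal $M$.

**Remark 3** Their conic corollaries are stated without a constraint qualification, but one is needed. Take one arc with unit capacity and unit demand, and let

$$
\mathcal U_c=\{1+\xi\mid (v,v,\xi)\in Q\text{ for some }v\},\qquad Q=Q^*=\Big\{z\in\mathbb R^3\ \Big|\ z_1\ge\sqrt{z_2^2+z_3^2}\Big\}.
$$

Then $\mathcal U_c=\{1\}$ and $\phi(y)=1$. Yet (3) requires $z_3=-1$, $z_1+z_2=0$ and $z\in Q$, which is impossible. The ellipsoids, boxes and convex hulls that they give as examples all satisfy the hypothesis on $Q$ in Corollary 3.

## 4 Conclusions

When each commodity has one source and travel times are non-negative, the dual prices of delivery can be taken non-negative. If the demand set also contains a peak and is independent of the travel times, that peak is a worst case, and the bilinear term in the dual becomes linear. Beyond linear programming duality, the theorem of Ordóñez and Zhao thus needs only one truncation and two scalar inequalities. The argument makes no claim about demand sets without a peak, or about commodities that have both several sources and several sinks.
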